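# Realization of smooth mappings as strongly monotone self-mappings of compact prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for systems of general nonconvex variational inequalities assume strongly monotone self-mappings of a uniformly prox-regular set. In this article, we ask which mappings can play this role. We prove that a $C^2$ self-mapping of a compact uniformly prox-regular subset of $\mathbb R^n$ becomes strongly monotone, after a smooth embedding into some Euclidean space, if and only if it is bi-Lipschitz, it has no point of least period 2, 3 or 4, and the multipliers of its fixed points (on a manifold, the eigenvalues of the derivative) have positive real parts. For bi-Lipschitz $C^1$ mappings, we also compute the optimal monotonicity and Lipschitz constants over all such embeddings and show that they can be approached simultaneously. The dimension of the target space is not controlled.

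**MSC (2020):** 47H05; 47J20; 37C15.

**Keywords:** strongly monotone self-mappings, uniformly prox-regular set, periodic points, delay embedding, optimal constants.

## 1 Introduction

Strong monotonicity has been a basic hypothesis for variational inequalities since the work of Stampacchia [1]. Together with Lipschitz continuity, it makes a short projection step on a convex set a contraction. Part of this mechanism survives on the sets of positive reach of Federer [2], also known as uniformly prox-regular sets [3], which include all compact $C^2$ submanifolds.

In 2009, Noor [4] studied projection methods on such sets, and Noor and Noor [5] considered a system on a convex set with two auxiliary mappings $g,h$. Wen et al. [6] combined the two settings. Their Theorem 4.1 assumes that $g$ and $h$ map the nonconvex set $K_r$ *into itself* and are strongly monotone and Lipschitz continuous. If $\gamma$ and $\mu$ are the constants of $g$, it requires in particular that $\sqrt{1-2\gamma+\mu^2}<1$. The only such mapping named in [6] is the identity. On a convex set, $g$ is joined to the identity by the injective self-mappings $(1-t)I+tg$. On a nonconvex set this path may leave the set, and it is unclear what the hypothesis says about $g$. Which mappings are, up to a change of coordinates, strongly monotone self-mappings of uniformly prox-regular sets, and with which constants?

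For contractions, questions of this type were answered by Bessaga [7] and Meyers [8], and Yi and Manchester [9] related contraction to embeddings in higher dimensions. Adapted metrics (see Gourmelon [10]) turn asymptotic growth rates into one-step bounds. However, these results control lengths, whereas monotonicity concerns the angle between $x-y$ and $gx-gy$. On the other hand, Busenberg et al. [11], following Yorke [12], showed that a cycle of least period $p\ge2$ in a Hilbert space forces the Lipschitz constant of $g-I$ to be at least $2\sin(\pi/p)$. This is the closest result known to us. It is a necessary condition coming from one orbit, and it does not say what can be achieved for a given mapping.

In this article, we attach to each bi-Lipschitz $C^1$ self-mapping $f$ of a compact subset of $\mathbb R^n$ a compact set $\Sigma(f)\subset\mathbb C$, built from two growth rates and the periodic orbits. We show that $\Sigma(f)$ decides which strict monotonicity, Lipschitz and cocoercivity inequalities can be achieved by an embedding into a Euclidean space of unrestricted dimension.

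This completes the bound of [11] to an exact formula and answers the question for $C^2$ mappings of compact sets. In particular, a strongly monotone self-mapping of a torus can have positive entropy and act nontrivially on homology, and an orientation-reversing one can have $\sqrt{1-2\gamma+\mu^2}$ arbitrarily small.

## 2 Preliminaries

Throughout, $K\subset\mathbb R^n$ is a compact set with at least two points. A mapping on $K$ is of class $C^s$ if it is the restriction of a $C^s$ mapping on $\mathbb R^n$. For $F:K\to\mathbb R^m$, put

$$\ell(F)=\inf_{x\ne y}\frac{\|Fx-Fy\|}{\|x-y\|},\qquad \mu(F)=\sup_{x\ne y}\frac{\|Fx-Fy\|}{\|x-y\|}.$$

We call $F$ bi-Lipschitz if $0<\ell(F)\le\mu(F)<\infty$. A self-mapping $g$ is strongly monotone if

$$\gamma(g):=\inf_{x\ne y}\frac{\langle gx-gy,x-y\rangle}{\|x-y\|^2}>0 .$$

**Definition 2.1.** A vector $\xi$ is a proximal normal to $K$ at $x\in K$ if, for some $c\ge0$, $\langle\xi,y-x\rangle\le c\|y-x\|^2$ for all $y\in K$. The set $K$ is uniformly $r$-prox-regular if one can always take $c=\|\xi\|/(2r)$.

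**Definition 2.2.** A *realization* of $f:K\to K$ is a mapping
$$g=\Phi f\Phi^{-1}:\Phi(K)\to\Phi(K),$$
where $\Phi:K\to\mathbb R^m$ is bi-Lipschitz and $m$ is arbitrary. It is a $C^s$ realization if $\Phi$ is of class $C^s$.

The following fact is well known (cf. [2]).

**Lemma 2.1.** If $K$ is uniformly $r$-prox-regular and $\Phi$ is bi-Lipschitz and of class $C^2$, then $\Phi(K)$ is uniformly $r'$-prox-regular for some $r'>0$.

**Proof.** Let $\xi$ be a unit proximal normal to $\Phi(K)$ at $\Phi x$, and let $\eta=D\Phi(x)^*\xi$. With $C$ depending only on $\Phi$ and $K$, we have $\|\eta\|\le C$ and
$$|\langle\xi,\Phi y-\Phi x\rangle-\langle\eta,y-x\rangle|\le C\|y-x\|^2,\quad\forall y\in K.$$
Hence $\eta$ is a proximal normal to $K$ at $x$, and
$$\langle\xi,\Phi y-\Phi x\rangle\le\Big(C+\frac C{2r}\Big)\ell(\Phi)^{-2}\|\Phi y-\Phi x\|^2.\qquad\square$$

The paratingent cone $\Pi(x)$ of $K$ at $x$ is the set of limits $v=\lim t_j(x_j-y_j)$, where $t_j\in\mathbb R$ and $x_j,y_j\in K$ tend to $x$. It has a closed graph. If $F$ is of class $C^1$, then $t_j(Fx_j-Fy_j)\to DF(x)v$. Therefore

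$$\ell(F)\|v\|\le\|DF(x)v\|\le\mu(F)\|v\|,\quad\forall v\in\Pi(x),\tag{2.1}$$

and $Df(x)\Pi(x)\subset\Pi(fx)$ for every $C^1$ mapping $f:K\to K$.

**Definition 2.3.** Let $f:K\to K$ be of class $C^1$, and let $x$ have least period $p\ge1$. Suppose that a nonzero $v\in\Pi(x)$ is a sum $\sum_\nu e_\nu$ of complex eigenvectors of $Df^p(x)$ whose eigenvalues $\zeta_\nu$ are distinct and have the same modulus. Any $\zeta_\nu$ with the largest real part in such a sum is called a *multiplier* of $x$.

**Remark 2.1.** If $\Pi(x)$ is a linear subspace, the multipliers are exactly the eigenvalues of $Df^p(x)$ on $\Pi(x)$. Indeed, each $e_\nu$ is a polynomial in $Df^p(x)$ applied to $v$. Conversely, one can take $v=e$ for a real eigenvector and $v=e+\bar e$ for a nonreal eigenvalue. This covers submanifolds with or without boundary, convex sets, and closures of open sets.

**Definition 2.4.** For a bi-Lipschitz $C^1$ mapping $f:K\to K$, let
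$$\lambda_-=\lim_{k\to\infty}\ell(f^k)^{1/k},\qquad\lambda_+=\lim_{k\to\infty}\mu(f^k)^{1/k}.$$
These limits exist by super- and submultiplicativity, and $\ell(f)\le\lambda_-\le\lambda_+\le\mu(f)$. The *principal spectrum* $\Sigma(f)$ is the closure of the set consisting of

(i) the interval $[\lambda_-,\lambda_+]$;

(ii) the numbers $e^{2\pi i/p}$, where $p\ge2$ is the least period of a point of $K$;

(iii) the principal roots $\zeta^{1/p}$, with argument in $(-\pi/p,\pi/p]$, where $\zeta$ is a multiplier of a point of least period $p\ge1$.

We call a real quadratic function
$$q(z)=c_0+2c_1\operatorname{Re}z+c_2|z|^2$$
*admissible* if $c_1\ge0$, and we associate with it the form
$$Q(u,v)=c_0\|u\|^2+2c_1\langle u,v\rangle+c_2\|v\|^2.$$
Given admissible $q_1,\dots,q_J$, we consider the problem of finding a realization $g$ of $f$ and $\varepsilon>0$ such that

$$Q_\alpha(u-v,gu-gv)\ge\varepsilon\|u-v\|^2,\quad\forall u,v\in\Phi(K),\ \alpha=1,\dots,J.\tag{2.2}$$

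For the three functions

$$\operatorname{Re}z-\gamma,\qquad\mu^2-|z|^2,\qquad\kappa^2-|z-1|^2\qquad(\mu,\kappa>0),\tag{2.3}$$

problem (2.2) asks for $\gamma(g)>\gamma$, $\mu(g)<\mu$ and $\mu(g-I)<\kappa$, respectively. Cocoercivity and relaxed cocoercivity are further special cases. The description of operator classes by plane regions follows the scaled relative graphs of Ryu et al. [13].

**Lemma 2.2.** Let $f:K\to K$ be bi-Lipschitz and of class $C^1$.

(i) $\lambda_-\le|z|\le\lambda_+$ for all $z\in\Sigma(f)$.

(ii) If all multipliers of fixed points have positive real parts, then these real parts are bounded away from zero.

**Proof.** (i) If there is a cycle of least period $p\ge2$, then $f^p$ fixes two points, so $\lambda_-\le1\le\lambda_+$. For $v$ as in Definition 2.3, $\|Df^{kp}(x)v\|$ lies between two positive multiples of $|\zeta_\nu|^k$. Now apply (2.1) to $f^{kp}$.

(ii) Suppose that multipliers of fixed points $x_j$ have real parts tending to zero. The corresponding unit vector $v_j\in\Pi(x_j)$ is annihilated by $\prod_\nu(Df(x_j)-\zeta_{j,\nu})$, a product of at most $n$ factors. Along a subsequence we obtain a fixed point $x$ and a unit vector $v\in\Pi(x)$ annihilated by a monic polynomial in $A=Df(x)$. The roots of this polynomial have a common modulus $\lambda\ge\lambda_-$ and nonpositive real parts.

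By the Jordan decomposition, $A^kv=\sum_\nu\zeta_\nu^kp_\nu(k)$, where the $\zeta_\nu$ are distinct roots and the $p_\nu$ are vector polynomials. Let $d$ be their largest degree. The coefficient $e_\nu$ of $k^d$ in $p_\nu$ is zero or an eigenvector for $\zeta_\nu$. Choose $k\to\infty$ so that $(\zeta_\nu/\lambda)^k\to1$ for all $\nu$. Then
$$k^{-d}\lambda^{-k}A^kv\to\sum_\nu e_\nu\in\Pi(x)\setminus\{0\}.$$
So $x$ has a multiplier with nonpositive real part, a contradiction. □

We also need a classical uniqueness property of Fourier series.

**Lemma 2.3.** Let $(a_j)_{j\in\mathbb Z}$ grow at most polynomially and decay exponentially in one direction. If the distribution $\sum_ja_je^{-ij\omega}$ vanishes on a nonempty open arc, then all $a_j$ are zero.

**Proof.** By symmetry, assume decay as $j\to-\infty$. Then $S(z)=\sum_ja_jz^j$ is holomorphic in an annulus $t_0<|z|<1$. As $t\uparrow1$, the Poisson kernel tends to zero with all derivatives away from the origin. Hence $\sum_ja_jt^{|j|}e^{-ij\omega}\to0$ uniformly on compact subarcs. This sum differs from $S(te^{-i\omega})$ by $\sum_{j<0}a_j(t^j-t^{-j})e^{-ij\omega}$, which tends to zero uniformly. Thus $S$ extends continuously by zero to an arc, and $S\equiv0$ by the reflection principle. □

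## 3 Embedding methods

In this section, we derive a necessary condition for (2.2) and then construct the embeddings that will show it to be sufficient. For cycles, the next proof is the discrete Wirtinger argument of [11,14].

**Lemma 3.1.** Let $f:K\to K$ be bi-Lipschitz and of class $C^1$, and let $q$ be admissible. If a $C^1$ realization $g$ satisfies $Q(u-v,gu-gv)\ge0$ for all $u,v\in\Phi(K)$, then $q\ge0$ on $\Sigma(f)$.

**Proof.** On $[0,\infty)$, the function $q$ is nondecreasing or concave, so $\{t\ge0:q(t)\ge0\}$ is a closed interval. By the Cauchy–Schwarz inequality it contains every ratio $\|gu-gv\|/\|u-v\|$, hence $[\ell(g),\mu(g)]$. Since
$$\frac{\ell(\Phi)}{\mu(\Phi)}\ell(g)^k\le\ell(f^k)\le\mu(f^k)\le\frac{\mu(\Phi)}{\ell(\Phi)}\mu(g)^k,$$
it contains $[\lambda_-,\lambda_+]$.

Next, let $E$ be a finite subset of a circle $|z|=\lambda>0$. Suppose that real vectors $u_k=\sum_{z\in E}z^ka_z$ satisfy $u_0\ne0$ and $Q(u_k,u_{k+1})\ge0$ for all $k\ge0$. The Cesàro means of $\lambda^{-2k}Q(u_k,u_{k+1})$ tend to $\sum_{z\in E}q(z)\|a_z\|^2$, so $q\ge0$ at some point of $E$. As $c_1\ge0$,

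$$q(z)\ge0\quad\text{whenever } |z|=\lambda\text{ and }\operatorname{Re}z\ge\max_{z'\in E}\operatorname{Re}z'.\tag{3.1}$$

If $x$ has least period $p\ge2$, take $u_k=\Phi f^{k+1}x-\Phi f^kx$. This sequence has period $p$ and mean zero, so $E$ can be the set of $p$th roots of unity other than 1. Then (3.1) gives $q(e^{2\pi i/p})\ge0$.

If $v=\sum e_\nu$ defines a multiplier $\zeta$ of $x$, take $u_k=D(\Phi f^k)(x)v$. Passing to the limit along chords gives $Q(u_k,u_{k+1})\ge0$, and $u_0\ne0$ by (2.1). The summand $D(\Phi f^k)(x)e_\nu$ is multiplied by $\zeta_\nu$ when $k$ increases by $p$. So $E$ can be the set of all $p$th roots of the $\zeta_\nu$. Among them $\zeta^{1/p}$ has the largest real part, and (3.1) gives $q(\zeta^{1/p})\ge0$. The assertion follows by continuity. □

For the rest of this section, $f:K\to K$ is bi-Lipschitz but not necessarily differentiable. Fix $L\ge\max\{\mu(f),1/\ell(f)\}$ and put $\Lambda=[1/(2L),2L]$. For an integer $N\ge1$, let
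$$\rho_k=\frac1{2L}\quad(k\le N),\qquad\rho_k=2L\quad(k\ge2N),$$
with linear interpolation in between. Thus $|\rho_{k+1}-\rho_k|\le2L/N$.

For a $C^\infty$ function $b:\mathbb C\to\mathbb C$, write $b(\lambda e^{i\omega})=\sum_jb_j(\lambda)e^{ij\omega}$. The coefficients $b_j$ and their derivatives decay faster than any power of $|j|$, uniformly on $\Lambda$. We regard $H=\ell^2(\mathbb Z;\mathbb C^d)$ as a real Hilbert space and define
$$(\operatorname{Op}_N(b)u)_k=\sum_jb_j(\rho_k)u_{k+j},\quad u\in H.$$

**Lemma 3.2.** For fixed $C^\infty$ functions $b,\beta$, the operators $\operatorname{Op}_N(b)$ are bounded uniformly in $N$, and in operator norm
$$\operatorname{Op}_N(b)\operatorname{Op}_N(\beta)=\operatorname{Op}_N(b\beta)+O(1/N),\qquad\operatorname{Op}_N(b)^*=\operatorname{Op}_N(\bar b)+O(1/N).$$

**Proof.** With suprema taken over $\Lambda$, we have $\|\operatorname{Op}_N(b)\|\le\sum_j\sup|b_j|$. The $k$th entries of the two error terms, applied to $u$, are
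$$\sum_{j,l}b_j(\rho_k)[\beta_l(\rho_{k+j})-\beta_l(\rho_k)]u_{k+j+l},\qquad\sum_j\overline{[b_j(\rho_{k-j})-b_j(\rho_k)]}\,u_{k-j}.$$
Their operator norms are at most $\frac{2L}N\sum_{j,l}|j|\sup|b_j|\sup|\beta_l'|$ and $\frac{2L}N\sum_j|j|\sup|b_j'|$, respectively. □

**Algorithm 3.1.** Given $b$, $N$ and a $C^\infty$ mapping $\psi:\mathbb R^n\to\mathbb R^d$ whose first $n$ components are the coordinates, put $w_0=1$, $w_{k+1}=w_k/\rho_k$, and define

$$(\Psi_Nx)_k=w_k\psi(f^kx)\ \ (0\le k\le3N),\qquad(\Psi_Nx)_k=0\ \text{ otherwise},\tag{3.2a}$$

$$\Phi_Nx=\operatorname{Op}_N(b)\Psi_Nx.\tag{3.2b}$$

The values of $\Phi_N$ lie in a real subspace of $H$ of dimension at most $(3N+1)d$, which we identify isometrically with some $\mathbb R^m$. The mapping $\Phi_N$ is Lipschitz continuous, and it is of class $C^s$ if $f$ is.

**Remark 3.1.** Formula (3.2a) is a weighted delay map in the sense of Takens [15]. Filtered delay maps appear in Sauer et al. [16], and Gutman and Tsukamoto [17] embed topological systems into spaces of band-limited signals. Here the filter varies slowly with the delay, so that each exponential growth rate has its own frequency band.

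The main difficulty is to show that the filter retains a fixed proportion of every chord, independently of $N$. We use a compactness argument in the spirit of the limit operator method [18].

Let $R$ be the closure of the set of quadruples $(x,y,t(x-y),t(fx-fy))$ with $x,y\in K$ and $t\in\mathbb R$. Put $\tau_j=(1+|j|)^{2/3}$. A *limit orbit* $\xi$ consists of $\lambda\in\Lambda$ and a sequence $(x_j,y_j,v_j)_{j\in\mathbb Z}$ such that

$$x_{j+1}=fx_j,\quad y_{j+1}=fy_j,\quad(x_j,y_j,v_j,\lambda v_{j+1})\in R,\quad\|v_0\|=1,\quad\|v_j\|\le\tau_j.\tag{3.3}$$

The set $X$ of limit orbits is compact in the product topology. If $x_0\ne y_0$, then (3.3) gives

$$v_j=t\lambda^{-j}(x_j-y_j)\quad\text{with a constant }t\ne0.\tag{3.4}$$

If $x_0=y_0$, then $x_j=y_j$ and $v_j\in\Pi(x_j)$ for all $j$. In that case $\lambda v_{j+1}=Df(x_j)v_j$ when $f$ is of class $C^1$.

For a $C^\infty$ function $\varphi$ on $\mathbb R^n$ and $l\in\mathbb Z$, define
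$$a_j(\varphi,\xi)=\int_0^1D\varphi(y_j+s(x_j-y_j))v_j\,ds,\qquad F_{\varphi,l}(\xi)=\sum_jb_j(\lambda)a_{j+l}(\varphi,\xi).$$
The series converges uniformly, so $F_{\varphi,l}$ is continuous on $X$.

**Lemma 3.3.** Let $b\ge0$, and assume one of the following:

(a) $f$ is of class $C^1$ and $b>0$ on $\Sigma(f)$;

(b) $f$ has no point of period at most 4, and $b(z)>0$ whenever $\operatorname{Re}z\ge\cos(2\pi/5)/(2L)$.

Then for every $\xi\in X$ there are $\varphi$ and $l$ with $F_{\varphi,l}(\xi)\ne0$.

**Proof.** Under (a), relations (2.1) and (3.4) give
$$\ell(f^j)\|v_k\|\le\lambda^j\|v_{k+j}\|\le\mu(f^j)\|v_k\|,\quad j\ge0,\ k\in\mathbb Z.$$
Taking $k=0$ and $k=-j$ and letting $j\to\infty$, we get $\lambda\in[\lambda_-,\lambda_+]$. Hence, under either assumption, the open set
$$W=\{\omega:b(\lambda e^{i\omega})>0\}$$
contains 0. Also, $b(e^{2\pi i/p})>0$ for every least period $p\ge2$.

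Suppose that all $F_{\varphi,l}(\xi)$ vanish. For any sequence $(a_j)$ of polynomial growth, the sequence $l\mapsto\sum_jb_j(\lambda)a_{j+l}$ has Fourier series $b(\lambda e^{i\omega})\sum_ja_je^{-ij\omega}$. Therefore

$$\sum_jb_j(\lambda)a_{j+l}=0\ \ \forall l\quad\Longrightarrow\quad\sum_ja_je^{-ij\omega}=0\ \text{ on }W.\tag{3.5}$$

Since $f$ is injective, $G=\{j:x_j=x_0\}$ is $\{0\}$ or $p\mathbb Z$, where $p$ is the least period of $x_0$. We distinguish three cases.

*Case 1: $x_0\ne y_0$ and $\lambda\ne1$.* Choose $\varphi$ with $\varphi(x_0)\ne\varphi(y_0)$. By (3.4),
$$a_j(\varphi,\xi)=t\lambda^{-j}(\varphi(x_j)-\varphi(y_j)).$$
This sequence is nonzero and decays exponentially in one direction, which contradicts (3.5) and Lemma 2.3.

*Case 2: $x_0\ne y_0$ and $\lambda=1$.* The finite measure $\sum_jb_j(1)(\delta_{x_j}-\delta_{y_j})$ annihilates all smooth functions, so it is zero. We compute its mass at $x_0$.

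Let $\sigma$ be normalized Lebesgue measure on the circle if $G=\{0\}$, and the uniform probability on the multiples of $2\pi/p$ if $G=p\mathbb Z$. Then $\int e^{ij\omega}d\sigma$ is 1 for $j\in G$ and 0 otherwise. If no $y_j$ equals $x_0$, the mass is $\int b(e^{i\omega})d\sigma$, which is positive because $0\in W$.

If $y_l=x_0$ for some $l$, then $\{j:y_j=x_0\}=l+G$, and $l\notin G$ because $y_0\ne x_0$. The real part of the mass is
$$\int b(e^{i\omega})(1-\cos l\omega)\,d\sigma(\omega).$$
For $G=\{0\}$, this is positive because $W$ is open and nonempty. For $G=p\mathbb Z$ we have $p\ge2$, and the atom $\omega=2\pi/p$ contributes positively. Each possibility is a contradiction.

*Case 3: $x_0=y_0$.* Let $\tilde v_j=v_j$ for $j\in G$ and $\tilde v_j=0$ otherwise. Take $\varphi(x)=\eta\chi((x-x_0)/\eta)$ with $\chi\in C_c^\infty(\mathbb R^n)$, and let $\eta\downarrow0$. Then $a_j(\varphi,\xi)\to D\chi(0)\tilde v_j$, with the bound $\tau_j\sup\|D\chi\|$. Since $D\chi(0)$ is arbitrary, dominated convergence and (3.5) show that
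$$V(\omega)=\sum_j\tilde v_je^{-ij\omega}$$
vanishes on $W$. If $G=\{0\}$, this is impossible, since $V=v_0$. So $G=p\mathbb Z$.

Under (b), $V$ has period $2\pi/p\le2\pi/5$ and $W\supset[-2\pi/5,2\pi/5]$. Hence $V=0$, contrary to $v_0\ne0$.

Under (a), the vectors $v_{kp}$, $k\in\mathbb Z$, form a two-sided orbit of $A=\lambda^{-p}Df^p(x_0)$ with $\|v_{kp}\|=o(|k|)$. Decompose $v_0$ along the generalized eigenspaces of $A$. The components with eigenvalues of modulus less than 1 vanish, since $v_0=A^kv_{-kp}$. Sublinear forward growth excludes moduli greater than 1 and forces the remaining components to be eigenvectors. Thus $v_0=\sum e_\nu$ as in Definition 2.3, with $|\zeta_\nu|=\lambda^p$, and
$$\tilde v_j=\frac1p\sum_\nu\ \sum_{\theta:\,(\lambda e^{i\theta})^p=\zeta_\nu}e^{ij\theta}e_\nu,$$
where $\theta$ is taken modulo $2\pi$. These angles are distinct, so $V$ has a nonzero atom at each of them. For one of them, $\lambda e^{i\theta}$ is the principal root of a multiplier. That angle lies in $W$, a contradiction. □

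**Lemma 3.4.** Under the assumptions of Lemma 3.3, there are $\psi$, $c>0$ and $N_0$ such that Algorithm 3.1 satisfies

$$\|\Phi_Nx-\Phi_Ny\|\ge c\|\Psi_Nx-\Psi_Ny\|\ge c\|x-y\|,\quad\forall x,y\in K,\ N\ge N_0.\tag{3.6}$$

**Proof.** By Lemma 3.3 and compactness, finitely many functions $F_{\varphi,l}$ have no common zero on $X$. Let $\psi$ consist of the coordinates and these functions $\varphi$, and let $M$ bound the corresponding $|l|$. With $F_{\psi,l}$ understood componentwise,

$$\sum_{|l|\le M}\|F_{\psi,l}(\xi)\|^2>0,\quad\forall\xi\in X.\tag{3.7}$$

For $x\ne y$, put $u=\Psi_Nx-\Psi_Ny$ and $B=\operatorname{Op}_N(b)$. Let $d_k=w_k\|f^kx-f^ky\|$ for $0\le k\le3N$, and $d_k=0$ otherwise. Then $d_k\le\|u_k\|\le\mu(\psi)d_k$, where $\mu(\psi)$ is taken on $K$. The case $k=0$ gives the second inequality in (3.6). By the choice of $\rho_k$,

$$d_{k+1}\ge2d_k\quad(0\le k\le N),\qquad d_{k+1}\le d_k/2\quad(k\ge2N).\tag{3.8}$$

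Call $k$ *dominant* if $d_k>0$ and $d_{k+j}\le\tau_jd_k$ for all $j$. Since $\tau_{\pm1}<2$, (3.8) shows that dominant indices satisfy $N<k\le2N$.

Given $l$, choose $k$ maximizing $d_k/\tau_{k-l}$. Then $d_l\le d_k/\tau_{k-l}$, and $k$ is dominant because $\tau_{k+j-l}\le\tau_j\tau_{k-l}$. As $\sum_j\tau_j^{-2}\le7$, we obtain

$$\|u\|^2\le\mu(\psi)^2\sum_ld_l^2\le7\mu(\psi)^2\sum_{k\text{ dominant}}d_k^2.\tag{3.9}$$

We claim that there is $c'>0$ such that, for all large $N$, all $x\ne y$ and all dominant $k$,

$$\sum_{|l|\le M}\|(Bu)_{k+l}\|^2\ge c'd_k^2.\tag{3.10}$$

Otherwise, there is a sequence of data $(N,x,y,k)$ with $N\to\infty$ along which the left side divided by $d_k^2$ tends to zero. For $|j|\le N$, set
$$x_j=f^{k+j}x,\qquad y_j=f^{k+j}y,\qquad v_j=w_{k+j}(x_j-y_j)/d_k.$$
Then $\|v_0\|=1$ and $\|v_j\|\le\tau_j$, and $(x_j,y_j,v_j,\rho_{k+j}v_{j+1})\in R$ for $|j|<N$.

Pass to a diagonal subsequence along which $\rho_k\to\lambda$ and all these vectors converge. Since $\rho_{k+j}\to\lambda$ for each $j$, the limit is some $\xi\in X$. Moreover,
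$$u_{k+j}/d_k\to a_j(\psi,\xi),\qquad\|u_{k+j}\|/d_k\le\mu(\psi)\tau_j\quad\text{for all }j.$$
By dominated convergence, $(Bu)_{k+l}/d_k\to F_{\psi,l}(\xi)$. This contradicts (3.7) and proves (3.10).

Summing (3.10) over the dominant indices and using (3.9), we get
$$(2M+1)\|Bu\|^2\ge\frac{c'}{7\mu(\psi)^2}\|u\|^2.\qquad\square$$

## 4 Main results

We first solve problem (2.2). The optimal constants and the characterization of strongly monotone self-mappings then follow as special cases.

**Theorem 4.1.** Let $K\subset\mathbb R^n$ be compact, let $f:K\to K$ be bi-Lipschitz and of class $C^s$, $1\le s\le\infty$, and let $q_1,\dots,q_J$ be admissible. The following are equivalent:

(i) problem (2.2) is solved by a $C^1$ realization;

(ii) problem (2.2) is solved by a $C^s$ realization obtained from Algorithm 3.1;

(iii) $q_\alpha>0$ on $\Sigma(f)$ for $\alpha=1,\dots,J$.

**Proof.** Clearly (ii) implies (i). Lemma 3.1, applied to $q_\alpha-\varepsilon$, shows that (i) implies (iii).

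Assume (iii), and choose $\varepsilon>0$ with $q_\alpha>3\varepsilon$ on the compact set $\Sigma(f)$ for all $\alpha$. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ for $t\le0$. Put

$$b=\prod_{\alpha=1}^J\chi(q_\alpha-3\varepsilon).\tag{4.1}$$

Then assumption (a) of Lemma 3.3 holds. Take $\psi$, $c$ and $N_0$ from Lemma 3.4. For $N\ge N_0$, the mapping $\Phi_N$ is bi-Lipschitz and of class $C^s$.

Fix $x\ne y$ in $K$, and write
$$u=\Psi_Nx-\Psi_Ny,\quad u'=\Psi_Nfx-\Psi_Nfy,\quad B=\operatorname{Op}_N(b),\quad Z=\operatorname{Op}_N(z),$$
so that $(Zu)_k=\rho_ku_{k+1}$. Below, $C$ denotes constants independent of $N$, $x$ and $y$.

Since $w_k=\rho_kw_{k+1}$, the sequences $u'$ and $Zu$ agree except at $k=-1$ and $k=3N$. There they differ by at most $Cd_0$ and $Cd_{3N}$, respectively. By (3.8), $d_0\le2^{-N}d_N$ and $d_{3N}\le2^{-N}d_{2N}$. Hence

$$\|u'-Zu\|\le C2^{-N}\|u\|.\tag{4.2}$$

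Let $q$ be one of the $q_\alpha$. On the support of $b$ we have $q\ge3\varepsilon$. Therefore $\beta=b\sqrt{q-2\varepsilon}$, extended by zero, is a real $C^\infty$ function, and
$$qb^2=2\varepsilon b^2+\beta^2.$$
We have $Q(Bu,BZu)=\langle Su,u\rangle$, where by Lemma 3.2

$$\begin{aligned}S&=c_0B^*B+c_1(B^*BZ+Z^*B^*B)+c_2Z^*B^*BZ\\&=\operatorname{Op}_N(qb^2)+O(1/N)\\&=2\varepsilon B^*B+\operatorname{Op}_N(\beta)^*\operatorname{Op}_N(\beta)+O(1/N).\end{aligned}\tag{4.3}$$

From (4.2), (4.3) and (3.6), it follows that

$$Q(Bu,Bu')\ge2\varepsilon\|Bu\|^2-\frac CN\|u\|^2\ge\Big(2\varepsilon-\frac C{c^2N}\Big)\|Bu\|^2.\tag{4.4}$$

Here $Bu=\Phi_Nx-\Phi_Ny$ and $Bu'=\Phi_Nfx-\Phi_Nfy$. Thus $g=\Phi_Nf\Phi_N^{-1}$ satisfies (2.2) for all large $N$. □

**Theorem 4.2.** Let $K$, $f$ and $s$ be as in Theorem 4.1, and put
$$\gamma^*=\min_{z\in\Sigma(f)}\operatorname{Re}z,\qquad\kappa^*=\max_{z\in\Sigma(f)}|z-1|.$$
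Then, over all $C^s$ realizations $g$ of $f$,

$$\sup_g\gamma(g)=\gamma^*,\qquad\inf_g\mu(g)=\lambda_+,\qquad\inf_g\mu(g-I)=\kappa^*,\tag{4.5}$$

and one sequence of realizations approaches all three values. In particular,

$$\inf_g\sqrt{1-2\gamma(g)+\mu(g)^2}=\sqrt{1-2\gamma^*+\lambda_+^2}.\tag{4.6}$$

If $K$ is uniformly prox-regular and $s\ge2$, all these realizations act on uniformly prox-regular sets.

**Proof.** Lemma 3.1, applied to the functions (2.3), gives $\gamma(g)\le\gamma^*$, $\mu(g)\ge\lambda_+$ and $\mu(g-I)\ge\kappa^*$. Conversely, for $\eta>0$ take $\gamma=\gamma^*-\eta$, $\mu=\lambda_++\eta$ and $\kappa=\kappa^*+\eta$ in (2.3). By Lemma 2.2(i), all three functions are positive on $\Sigma(f)$, so Theorem 4.1 applies to them together. The last assertion is Lemma 2.1. □

**Remark 4.1.** The square root on the left of (4.6) is the constant $k_1$ of [6, Theorem 4.1]. Thus $k_1<1$ can be achieved if and only if $\lambda_+^2<2\gamma^*$. The bound of [11] is the contribution of the single point $e^{2\pi i/p}$ to $\kappa^*$.

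**Theorem 4.3.** Let $K\subset\mathbb R^n$ be compact and uniformly prox-regular, let $f:K\to K$ be of class $C^s$, $2\le s\le\infty$, and let $0<r<\infty$. The following are equivalent:

(i) $f$ has a strongly monotone $C^1$ realization;

(ii) $f$ has a $C^s$ realization that is a strongly monotone and Lipschitz continuous self-mapping of a uniformly $r$-prox-regular set;

(iii) $f$ is bi-Lipschitz, no point has least period 2, 3 or 4, and every multiplier of every fixed point has positive real part.

**Proof.** Clearly (ii) implies (i). If (i) holds, then $\ell(g)\ge\gamma(g)>0$, so $f$ is bi-Lipschitz. Lemma 3.1 gives $\gamma^*>0$. Since $\cos(2\pi/p)\le0$ for $p=2,3,4$, we obtain (iii).

Assume (iii). For a point of least period $p\ge5$ and any of its multipliers $\zeta$,
$$\operatorname{Re}e^{2\pi i/p}\ge\cos(2\pi/5),\qquad\operatorname{Re}\zeta^{1/p}\ge\lambda_-\cos(\pi/5).$$
Together with Lemma 2.2(ii), this gives $\gamma^*>0$. Theorem 4.2 provides a strongly monotone $C^s$ realization on a uniformly $r'$-prox-regular set, where we may take $r'<\infty$. Multiplying $\Phi$ by $r/r'$ leaves $\gamma(g)$ and $\mu(g)$ unchanged and gives (ii). □

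In the absence of fixed points, differentiability can be dropped. In this case we do not claim that the new set is prox-regular.

**Theorem 4.4.** Let $K\subset\mathbb R^n$ be compact, and let $f:K\to K$ be bi-Lipschitz without fixed points. Then $f$ has a strongly monotone realization if and only if no point has least period 2, 3 or 4.

**Proof.** The argument for cycles in Lemma 3.1 uses no derivatives. It gives $\gamma(g)\le\cos(2\pi/p)$ for every least period $p\ge2$, which proves necessity.

For sufficiency, take $J=1$, $q_1=\operatorname{Re}z$ and $0<3\varepsilon<\cos(2\pi/5)/(2L)$ in (4.1). Then assumption (b) of Lemma 3.3 holds, so Lemma 3.4 applies. The estimates (4.2)–(4.4) use no derivatives of $f$, and they give $\gamma(g)\ge\varepsilon$ for large $N$. □

In the examples, $\mathbb T=\mathbb R/\mathbb Z$, and tori are embedded as products of round circles.

**Example 4.1.** For an integer $p\ge2$, define on $\mathbb T^3$
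$$f(x_1,x_2,x_3)=(2x_1+x_2,\ x_1+x_2,\ x_3+1/p).$$
This mapping has positive entropy and acts on homology with infinite order. Here $\lambda_\pm=(3\pm\sqrt5)/2$, all multipliers are positive, and the smallest period is $p$. Hence
$$\gamma^*=\min\Big\{\frac{3-\sqrt5}2,\ \cos\frac{2\pi}p\Big\}.$$
For $p\le4$, no realization is strongly monotone. For $p=5$, smooth realizations have monotonicity constants arbitrarily close to $(\sqrt5-1)/4$.

**Example 4.2.** On $\mathbb T^2$, let $f(x_1,x_2)=(x_1+\theta,-x_2)$ with $\theta$ irrational. This is an isometry without periodic points, so $\Sigma(f)=\{1\}$. By (4.6), there are smooth realizations with $k_1$ arbitrarily small. All of them reverse the orientation of the torus, so none is homotopic to the identity within the set.

**Remark 4.2.** Our results concern one mapping, and so they cover the choices $h=g$ and $h=I$ in [6]. Two mappings need not have a common good embedding. For irrational $\theta$, the rotations of $\mathbb T$ by $\theta$ and $\theta+1/2$ both have principal spectrum $\{1\}$. However, they send the pair $(x,x+1/2)$ to the same two points in opposite orders, so no embedding makes both strongly monotone.
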